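# How Wide Is Wide Enough for AdamW? Mode Connectivity at Every Depth, with a Triply Exponential Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit bias of AdamW confines every weight of a network to a bounded interval. Zhang et al. (2026) proved that the two-layer ReLU interpolators obeying this bound form a connected set once the width passes a data-dependent threshold. We ask how large the threshold is, and whether deeper networks have one. We show that a finite threshold exists at every depth and for every realizable dataset. For integer data, its worst-case growth in the size of the dataset is exponential for two layers and *triply exponential* for three. Specifically, there are datasets of $O(b)$ samples, with $O(b)$-bit entries, that three-layer networks fit at width $2^{O(b)}$, yet whose solution set is disconnected at a width above $2^{2^{2^b}}$. A triply exponential width suffices at every fixed depth.

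## 1 Introduction

Independently trained neural networks can usually be joined by a path of low loss (Garipov et al., 2018; Draxler et al., 2018). Theory attributes this to width, and the widths it asks for are often modest. With $n$ samples, $n+1$ neurons suffice in several unconstrained or weight-decayed settings (Nguyen, 2021; Kim et al., 2025).

Zhang et al. (2026) require in addition that the path respect the norm constraint induced by the optimizer. For AdamW this is an entrywise bound on the weights. They prove that the constrained solution set of a two-layer ReLU network is connected above some width, and they leave deep networks open. Their AdamW threshold comes from Dickson's lemma, and their estimate of it contains an unspecified constant that depends on the data.

We ask what the true threshold is. Under an entrywise bound each neuron has limited capacity, so even identical neurons cannot always be merged. A wasteful solution may therefore occupy the whole network and leave no room to build an efficient one. We determine how wide a network can be and still get stuck in this way.

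- **Connectivity at every depth.** For any realizable real data and any depth, the AdamW solution set is connected at all sufficiently large widths. For integer data we bound the threshold explicitly (Theorem 3.1).
- **An exponential threshold for two layers.** Exponential width suffices. It can also be necessary, even when polynomial width fits the data (Theorem 3.2).
- **A triply exponential threshold for three layers.** We construct a matching lower bound, up to the polynomial at the top of the tower (Theorem 3.3). The disconnection is not due to symmetry, and it yields spurious local minima at the same width (Corollary 3.1).

## 2 Background

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$, $(t)_+=\max(t,0)$ and $\exp_3(t)=2^{2^{2^t}}$. The largest absolute entry of a matrix is $\|W\|_{\max}$. Coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector.

A network of depth $L\ge2$ and width $m$ has parameters $\theta=(W_1,\dots,W_L)$, has $m$ neurons in each hidden layer, and computes the scalar function
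$$f_\theta(x)=W_L\big(W_{L-1}\cdots(W_1x)_+\cdots\big)_+ .$$
The inputs $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$, and the labels form $y\in\mathbb R^n$. We take $n\ge2$. The *pattern* of a neuron is the set of inputs on which its pre-activation is nonnegative. A neuron is *idle* if all its incoming and outgoing weights are zero.

### 2.2 AdamW and Its Implicit Bias

Under conditions on the step sizes and momenta, a convergent run of full-batch AdamW with weight decay $\lambda$ ends at a KKT point of the loss restricted to $\|\theta\|_{\max}\le1/\lambda$ (Xie and Li, 2024). Sign-based members of the Lion-$\mathcal K$ family induce the same constraint (Chen et al., 2024). Like Zhang et al. (2026), we study the interpolators that satisfy it, without asking which of them a given run reaches.

### 2.3 Mode Connectivity and Width

Nguyen (2021) proves that sublevel sets are connected at width $n+1$ for unconstrained networks with activations such as leaky ReLU. Kim et al. (2025) obtain the same width for two-layer ReLU networks with weight decay. Freeman and Bruna (2017) and Baturin (2026) bound loss barriers in shallow regularized networks. For deep networks with weight decay, Jacot et al. (2022) show that $n(n+1)$ neurons per layer attain the optimum. Arguments that concentrate a network on a few neurons do not respect an entrywise bound.

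The closest work is Theorem 3.2 of Zhang et al. (2026), described above. We know of no earlier connectivity theorem for their AdamW set beyond two layers, and of no superpolynomial lower bound on its threshold in terms of the width needed to fit the data.

Our lower bound draws on encodings of polynomial equations in training problems (Abrahamsen et al., 2021; Bertschinger et al., 2023). Those reductions spend part of the instance on each equation. Ours enforces exponentially many equations with the same few samples.

## 3 The Critical Width Under AdamW's Constraint

### 3.1 Conceptual Framework

Multiplying all weights by $\lambda$ multiplies the output by $\lambda^L$. We therefore set $\lambda=1$ and absorb it into the labels. We assume throughout that the data are *realizable*, meaning that some network of depth $L$ interpolates them. After rescaling and duplicating neurons, some network with weights in $[-1,1]$ does too.

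**Definition 3.1 (Solution set and critical width).** The AdamW solution set is
$$\mathcal O_L(m)=\{\theta:\ f_\theta(x_i)=y_i\ \ \forall i,\quad \|W_\ell\|_{\max}\le1\ \ \forall\ell\}.$$
The *fitting width* $m_0$ is the least $m$ for which it is nonempty. The *critical width* $m^*$ is the least integer such that it is nonempty and path-connected for all $m\ge m^*$.

**Definition 3.2 (Size).** A dataset has *size* at most $s$ if $n,d\le s$ and all entries of $X$ and $y$ are integers of absolute value at most $2^s$. We write $m_L^*(s)$ for the largest critical width of a realizable dataset of size at most $s$.

Section 3.2 bounds the critical width from above, and Section 3.3 from below. Proofs are in Appendix A.

### 3.2 Intra-Optimizer Connectivity at Every Depth

We keep the two-step plan of Zhang et al. (2026): move each solution to a sparse one, then join the sparse solutions. The second step is a standard argument (see also Kuditipudi et al., 2019).

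**Lemma 3.1.** *If $m\ge3m'$, any two points of $\mathcal O_L(m)$ with at most $m'$ non-idle neurons in each hidden layer are joined by a path in $\mathcal O_L(m)$.*

For the first step, Zhang et al. use a convex reformulation of two-layer networks. In its place we describe a wide network by a network of fixed width whose neurons carry integer multiplicities.

Let $Q=6^{2n^{L-1}}$ and $p=(L-1)Q$. Let $\mathcal S$ be the set of interpolating networks $B$ of depth $L$ and width $Q$ with first-layer weights in $[-1,1]$. Their other weights are unrestricted. Index the hidden neurons by $j\in[p]$, and let the *load* $\kappa_j(B)$ be the largest absolute outgoing weight of neuron $j$. For $N\in\mathbb Z_{\ge0}^p$, define the compact set
$$\mathcal S(N)=\{B\in\mathcal S:\ \kappa_j(B)\le N_j\ \ \forall j\}.$$

**Definition 3.3 (Blow-ups and jammed pairs).** For $B\in\mathcal S(N)$, the *blow-up* $B^N$ replaces neuron $j$ by $N_j$ copies that share its outgoing weights equally. Any remaining neurons are idle. The pair $(B,N)$ is *jammed* if every $B'$ in the connected component of $B$ in $\mathcal S(N)$ satisfies $\kappa_j(B')>N_j-1$ for all $j$.

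A blow-up computes the same function as $B$ and has all weights in $[-1,1]$. If the pair is not jammed, one copy can be released.

**Proposition 3.1 (Reducing to a jammed solution).** *Every point of $\mathcal O_L(m)$ is joined, within $\mathcal O_L(m)$, to a blow-up of a jammed pair.*

It remains to bound the multiplicities of a jammed pair. Its loads are locally Pareto-minimal, and a semialgebraic family of Pareto minima cannot go to infinity in all coordinates at once. So some multiplicity is bounded. We fix that one and repeat.

**Proposition 3.2.** *The multiplicities of jammed pairs are bounded in terms of $(X,y,L)$. For fixed $L$ and data of size at most $s$, they are at most $\exp_3(O(s^{L-1}))$.*

These statements give our first theorem. The two-layer bound uses an additional polyhedral argument.

**Theorem 3.1 (Intra-optimizer connectivity at every depth).** *For every $L\ge2$ and every realizable real dataset, $m^*<\infty$. Moreover,*
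$$m_2^*(s)\le2^{O(s^3)},\qquad m_L^*(s)\le\exp_3\big(O(s^{L-1})\big)\quad\text{for each fixed }L\ge3.$$

### 3.3 Lower Bounds: The Role of Depth

**Two layers.** Small labels can hide large cancellations. We arrange groups of $1,2,4,\dots$ neurons with alternating signs, so that each group needs its full capacity to cancel the previous one.

**Theorem 3.2.** *Let $L=2$. For every large $b$ there is an integer dataset, with $n$, $d$ and all entries bounded by $O(b)$, such that $m_0\le b^{O(1)}$ and $m^*\ge2^{b+1}$. At width $2^{b+1}-1$ the solution set has an isolated point.*

**Three layers.** A second hidden layer lets the data constrain products of weights. The construction has three parts.

1. *Storing a long computation.* A sum of $t$ bounded weights equals $t$ only if each weight equals one. Hence $O(b)$ samples can lock an $O(b)$-bit string into each of $2^{\Theta(b)}$ neurons. First-layer neurons store addresses, and second-layer neurons store instructions that refer to them.
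2. *Running it.* A constant number of further samples enforces all the instructions at once. They perform $2^b$ successive squarings, which force one weight to equal $\epsilon=1/\exp_3(b)$.
3. *Filling both layers.* A sample asks the network to amplify $\epsilon$ to $1$. This occupies $1/\epsilon$ second-layer neurons. On other samples their output is huge, and cancelling it occupies the first layer.

**Theorem 3.3.** *Let $L=3$. For every large $b$ there are a dataset of size $O(b)$ with $m_0\le2^{O(b)}$ and a width $m>\exp_3(b)$ with the following property. The set $\mathcal O_3(m)$ has a connected component whose points all compute one function, and it also contains a point that computes a different function. Consequently,*
$$\exp_3\big(\Omega(s)\big)\ \le\ m_3^*(s)\ \le\ \exp_3\big(O(s^2)\big).$$

The obstruction is also visible at nearby values of the weight decay.

**Corollary 3.1.** *Take the dataset and width of Theorem 3.3, and impose $\|\theta\|_{\max}\le1/\lambda$. There is $\delta>0$ such that:*

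*i) for $1-\delta<\lambda\le1$, the set of interpolators is disconnected;*

*ii) for $1<\lambda<1+\delta$, the constrained squared loss has a local minimum of positive value, although its global minimum is zero.*

## 4 Conclusion and Future Work

Width eventually connects AdamW's solution set at every depth. In the worst case the width required is exponential for two layers and triply exponential for three.

These are statements about all solutions on specially built data. We give no lower bound on the height of the barrier, and we do not claim that training reaches the trapped component. The trap also depends on the network being full: by the proof of Lemma 3.1, any two solutions become connected after $m_0$ idle neurons are added to each hidden layer. Our results show that a guarantee at realistic widths must use some property of the data or of the solutions, such as spare capacity.

Three questions remain open. We have proved the triply exponential lower bound only at depth three, and expect it at greater depths. The top exponent at depth three lies between $s$ and $s^2$. Finally, the critical width for random data is unknown.

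## A Proofs in Section 3

We use three published facts.

**(F1)** A semialgebraic set has finitely many connected components, and each is path-connected (van den Dries, 1998, Chapters 3 and 6). In particular, components are relatively open.

**(F2)** If a semialgebraic subset of $[0,\infty)\times\mathbb R^v$ has a nonempty fiber over every $t\ge0$, then it contains the graph of a semialgebraic map on $[0,\infty)$. For all large $t$, a semialgebraic function of $t$ is continuous and either constant or strictly monotone (ibid.).

**(F3)** Consider a formula over $\mathbb R$ with one free variable and two quantifier blocks of at most $v$ variables each. Suppose its polynomials have degree at most $L\ge2$ and integer coefficients of bit size at most $\tau$. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of bit size at most $\tau L^{O(v^2)}$ (Basu et al., 2006, Theorem 14.16).

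### A.1 Proof of Lemma 3.1

Let the two points be $\theta$ and $\theta'$. Suppose first that their non-idle neurons are disjoint in every hidden layer. They then occupy disjoint entries of each weight matrix.

Starting from $\theta$, raise the weights of $\theta'$ in layers $1,\dots,L-1$ linearly from zero to their values. No edge joins the two subnetworks, and the second has zero output weights, so the output is unchanged. Next move the last layer along the segment from $W_L$ to $W_L'$. The output is a convex combination of two interpolants. Finally lower the remaining weights of $\theta$ to zero.

In general, at least $m'$ neurons of each layer are idle in both networks. Pass through a permuted copy of $\theta$ placed on those neurons. ∎

### A.2 Proof of Proposition 3.1

We first partition each hidden layer into at most $Q$ classes, and move to a solution in which the members of a class have the same incoming row and the same outgoing column. We treat the layers in the order $\ell=L-1,\dots,1$, regarding the output as a layer with one class.

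Suppose layer $\ell+1$ has $t$ classes. Let $h_j\in\mathbb R^n$ be the vector of activations of neuron $j$ of layer $\ell$. Choose $c\in\mathbb R^m$ such that no $\nu\in\mathbb R^n$ satisfies $c_j=\nu^\top h_j$ for $n+1$ different indices $j$. This excludes only finitely many proper subspaces.

For each class $k$ of layer $\ell+1$, with pre-activation vector $z_k$, let $o_k$ solve
$$\max\ c^\top o\quad\text{subject to}\quad o\in[-1,1]^m,\quad \textstyle\sum_jo_jh_j=z_k .$$
The current row of the class is feasible. Move it to $o_k$ along a segment. No pre-activation on the data changes.

By linear programming duality there is $\nu_k$ such that $o_{kj}=\operatorname{sign}(c_j-\nu_k^\top h_j)$ whenever this sign is nonzero. So, with at most $nt$ exceptions, the outgoing column of neuron $j$ is determined by the open region containing $(c_j,h_j)$ in an arrangement of $t$ linear hyperplanes in $\mathbb R^{n+1}$. There are at most $2\sum_{i\le n}\binom{t-1}{i}\le2t^n$ regions. Group the neurons of layer $\ell$ by outgoing column and pattern. This gives at most
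$$2t^n\cdot2^n+nt\le(6t)^n$$
classes.

As in the equalization step of Zhang et al. (2026), move the incoming rows in each class linearly to their average. The rows stay in $[-1,1]$ and keep their common pattern. The sum of their activations is therefore constant, and so are the pre-activations of layer $\ell+1$. This completes the step.

Every layer ends with at most $6^{n+\dots+n^{L-1}}\le Q$ classes. Add empty classes with zero weights. The network is now a blow-up $B^N$, where $N$ lists the class sizes and $B\in\mathcal S(N)$.

If $(B,N)$ is not jammed, (F1) gives a path in $\mathcal S(N)$ to some $B'$ with $\kappa_j(B')\le N_j-1$. Blow up this path. Then transfer the outgoing weights of one copy of $j$ evenly to the other copies; if $N_j=1$ these weights are already zero. Shrink the incoming weights of that copy to zero. All weights stay in $[-1,1]$, and we arrive at $(B')^{N-e_j}$. Since $\sum_jN_j$ decreases, repetition ends at a jammed pair. ∎

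### A.3 Proof of Proposition 3.2

For $T\subsetneq[p]$ and $u\in\mathbb Z_{\ge0}^T$, let
$$\mathcal S_{T,u}=\{B\in\mathcal S:\ \kappa_j(B)\le u_j\ \ \forall j\in T\}.$$
Let $\mathcal P_{T,u}$ consist of those $B\in\mathcal S_{T,u}$ that have a neighborhood containing no $B'\in\mathcal S_{T,u}$ with $\kappa_j(B')<\kappa_j(B)$ for all $j\notin T$. Put
$$\Lambda_{T,u}=\{t\ge0:\ \text{some }B\in\mathcal P_{T,u}\text{ has }\kappa_j(B)\ge t\ \ \forall j\notin T\}.$$
All these sets are semialgebraic.

*The set $\Lambda_{T,u}$ is bounded.* Otherwise it equals $[0,\infty)$. By (F2) there is a semialgebraic curve $B(t)\in\mathcal P_{T,u}$ with $\kappa_j(B(t))\ge t$ for all $j\notin T$. For large $t$ the curve is continuous and all these loads are strictly increasing. The points $B(t')$ with $t'$ slightly below $t$ then contradict $B(t)\in\mathcal P_{T,u}$.

*Application to a jammed pair $(B,N)$.* Let $u=N_T$ be the restriction of $N$ to $T$. Let $B^\dagger$ minimize $\sum_{j\notin T}\kappa_j$ over the compact component of $B$ in $\mathcal S(N)$. Any $B'\in\mathcal S_{T,u}$ whose loads outside $T$ are smaller than those of $B^\dagger$ lies in $\mathcal S(N)$. If it is close to $B^\dagger$, it lies in the same component, contradicting minimality. Thus $B^\dagger\in\mathcal P_{T,u}$. Since $\kappa_j(B^\dagger)>N_j-1$,
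$$\min_{j\notin T}N_j<1+\sup\Lambda_{T,N_T}.\tag{1}$$

Apply (1) with $T$ indexing the $i$ smallest entries of $N$, for $i=0,\dots,p-1$. If those entries are bounded, there are finitely many possible pairs $(T,N_T)$, so the next entry is bounded as well. This proves the first claim.

*Integer data.* Split into cases according to the activation patterns. Membership in $\mathcal S_{T,u}$ becomes a Boolean combination of sign conditions on polynomials of degree at most $L$. Their coefficients are integers bounded by $H=\max(2^s,\|u\|_\infty)$. Comparisons of loads are Boolean combinations of linear conditions. Hence $\Lambda_{T,u}$ is defined by a formula of the form $\exists(B,\text{radius})\,\forall B'$, with blocks of at most $v=LQ^2+dQ+1$ variables.

If $\Lambda_{T,u}$ is nonempty, its supremum is a root of a nonzero polynomial in the formula given by (F3). Cauchy's root bound gives
$$1+\sup\Lambda_{T,u}\le H^{\Delta},\qquad\Delta=L^{O(v^2)}.$$
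The $p$ applications of (1) now give $\max_jN_j\le2^{s\Delta^p}$. For fixed $L$ we have $p,v\le2^{O(s^{L-1})}$, so this is at most $\exp_3(O(s^{L-1}))$. ∎

### A.4 Proof of Theorem 3.1

Let $m'$ be $Q$ times the bound of Proposition 3.2. By Proposition 3.1, every solution of any width is joined to one with at most $m'$ non-idle neurons per layer. In particular $m_0\le m'$, and Lemma 3.1 gives $m^*\le3m'$.

It remains to find a smaller $m'$ when $L=2$. Write $f_\theta(x)=\sum_j\alpha_j(w_j^\top x)_+$. Make each neuron with $\alpha_j=0$ idle. For the others, increase $|\alpha_j|$ to $1$ while shrinking $w_j$ so that $\alpha_jw_j$ is constant.

The hyperplanes $x_i^\perp$ and the coordinate hyperplanes divide $\mathbb R^d$ into pointed closed cones. Write $w_j=\sum_\rho c_{j\rho}\rho$ with $c_{j\rho}\ge0$, where $\rho$ ranges over the extreme rays of a cone containing $w_j$. By Cramer's rule, each ray has an integer generator with entries $2^{O(s^2)}$. The map $w\mapsto(Xw)_+$ is linear on each cone. So interpolation reads $Gc=y$, for an integer matrix $G$ with $n$ rows and entries $2^{O(s^2)}$.

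By the Minkowski–Weyl theorem, $c=\bar c+c'$, where $\bar c$ is a convex combination of vertices of $\{c\ge0:Gc=y\}$, and $c'\ge0$ satisfies $Gc'=0$. Cramer's rule gives $\|\bar c\|_1\le2^{O(s^3)}$. Move from $c$ to $\bar c$ along a segment. Each cone lies in an orthant, so no weight grows in absolute value. We reach a solution with $\sum_j\|w_j\|_\infty\le2^{O(s^3)}$.

Suppose two non-idle neurons share their output sign and pattern, and both rows have max norm at most $1/2$. Move the rows along $((1-t)w_j,\ w_{j'}+tw_j)$, then make $j$ idle. This preserves feasibility and does not increase $\sum_j\|w_j\|_\infty$. When no such pair remains, at most $2^{n+1}+2\sum_j\|w_j\|_\infty=2^{O(s^3)}$ neurons are non-idle. Apply Lemma 3.1. ∎

### A.5 Tools for the Lower Bounds

**Lemma A.1.** *Suppose a realizable dataset has integer entries bounded by $H$, and some coordinate $o$ is negative in every input. Then $m_0\le12dn^3H^4$ for $L=2$ and $L=3$.*

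*Proof.* Put $\bar x_i=x_i/|x_{i,o}|$ and $\bar y_i=y_i/|x_{i,o}|$. By homogeneity, equal $\bar x_i$ have equal $\bar y_i$. A hyperplane contains at most a fraction $1/n^2$ of the grid $[n^2]^d$. So some grid point $w$ gives different values $t_i=w^\top\bar x_i$ to different $\bar x_i$. These values differ by at least $H^{-2}$.

Take the piecewise linear interpolant of the points $(t_i,\bar y_i)$ that vanishes to the left of $\min_it_i-1$. It is a sum of at most $n$ terms $\gamma(t-t')_+$, with $|\gamma|\le4H^3$ and $|t'|\le dn^2H+1$. The corresponding neurons $\gamma(w^\top x+t'x_o)_+$ interpolate the data. Each is a sum of $12dn^2H^4$ identical neurons with weights in $[-1,1]$. For $L=3$, write the resulting function $g$ as $(g)_+-(-g)_+$. ∎

**Effective coordinates.** We specify samples $(x,y)$ with $x$ indexed by a set $\mathcal I$. The actual sample has one more coordinate, called $\star$: its input is $(-\sum_ix_i,\ x)$ and its label is $2y$. A first-layer row $\hat w$ acts on this input as $2w^\top x$, where
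$$w_i=(\hat w_i-\hat w_\star)/2\in[-1,1].$$
By homogeneity we may work with $(x,y)$ and the *effective rows* $w$. Every $w\in[0,1]^{\mathcal I}$ arises by taking $\hat w_\star=-1$. We use two observations repeatedly.

**(S1)** If a sum of $t$ products of numbers in $[-1,1]$ equals $\pm t$, then every product equals $\pm1$ with that sign, and every factor has modulus one.

**(S2)** If an effective row has an entry equal to $1$, then $\hat w_\star=-1$. Hence $w\in[0,1]^{\mathcal I}$, and $w$ determines $\hat w$.

**Probes.** Each construction has a reference network $\theta^*$, whose function $f^*$ supplies the labels, and a positive integer $\Gamma$. To *add the point* $x$ is to include the input $\Gamma x$. To *probe $x$ along $v$* is to include both $\Gamma x$ and $\Gamma x+v$. We choose $\Gamma$ so that each pre-activation of $\theta^*$ has the same sign at these two inputs. Reading weights from linear regions in this way is familiar from network reconstruction (Rolnick and Kording, 2020).

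Let $U$ be the open set of networks that agree in sign with $\theta^*$ on

- every pre-activation on the data that is nonzero for $\theta^*$, and
- every weight outside the first layer that is nonzero for $\theta^*$.

Suppose $\theta\in U$ interpolates, and no pre-activation of $\theta^*$ vanishes at $x$. Then $\theta$ has the same active neurons as $\theta^*$ at both inputs of a probe. So the linear functions that these neurons compute under $\theta$ and under $\theta^*$ agree on $v$.

### A.6 Proof of Theorem 3.2

Let $\mathcal I=\{0,\dots,b\}\cup\{o\}$ and $\Gamma=3$. For $0\le i\le b$, group $i$ of $\theta^*$ has $2^i$ neurons with row $e_i$ and output weight $(-1)^i$. Thus $f^*(x)=\sum_i(-2)^i(x_i)_+$, and the width is $2^{b+1}-1$. We describe a point by listing its coordinates that differ from $-1$.

- For $i=0,1$, probe $[x_i=1]$ along $e_i$ and $\mathbf 1$.
- For $i\ge2$, probe $[x_{i-1}=2,\ x_i=1]$ along $e_{i-2}$, $\ 2e_{i-1}+e_i$ and $\mathbf 1+e_{i-1}$.
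- For $i\ge2$, probe $[x_{i-2}=2,\ x_{i-1}=3,\ x_i=1]$ along $2e_{i-2}+e_{i-1}$.

All labels for $i\ge2$ are zero. So $n$, $d$ and all entries are $O(b)$, and Lemma A.1 gives $m_0\le b^{O(1)}$.

Let $\theta\in U$ be a solution, and put $\tau_i=\sum_{j\in\text{group }i}\alpha_jw_j$. Assume inductively that the groups before $i$ agree with $\theta^*$. Then $\tau_i-(-2)^ie_i$ is orthogonal to all directions listed for $i$. Their span contains $e_i$ and $\mathbf 1$.

The direction $e_i$ and (S1) give $\alpha_j=(-1)^i$ and $w_{j,i}=1$ throughout the group. The direction $\mathbf 1$ and (S2) then give $w_j=e_i$. Hence $\theta=\theta^*$, so $\theta^*$ is isolated. For large $b$, a solution of width $m_0$ padded with idle neurons is another point of the same solution set. ∎

### A.7 A System That Squares Repeatedly

Let $r=2^b$ and $\epsilon_i=2^{-2^i}$, so that $\epsilon_0=1/2$ and $\epsilon_{i+1}=\epsilon_i^2$. Repeated squaring is the classical source of doubly exponentially small numbers. We express it through nonnegative combinations of unknown points, in the spirit of Shitov (2016) and Dobbins et al. (2019).

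There are $3r+2$ *registers* $j$, with reference values $\omega^*(j)\in[0,1]^2$:
$$\omega^*(\mathrm{val}_i)=(1,\epsilon_i)\quad(0\le i\le r),$$
$$\omega^*(\mathrm{nil}_i)=(0,0),\qquad\omega^*(\mathrm{aux}_i)=(1-\epsilon_i,\ 1-\epsilon_{i+1})\quad(0\le i<r).$$
One more register is given a value that makes $\sum_j\omega^*(j)\in\mathbb Z^2$.

Number the registers by distinct integers $\mathrm{id}(j)\in[3r+2]$. Let $\mathrm{loc}(j)=\mathrm{id}(j)$, except that $\mathrm{loc}(\mathrm{nil}_i)=\mathrm{id}(\mathrm{val}_i)$. Given values $\omega=(\omega_1,\omega_2)$, the 15 *features* are the following functions on registers:
$$\mathrm{id}^t,\ \ \mathrm{loc}^t\quad(1\le t\le6),\qquad\omega_1,\quad\omega_2,\quad\omega_1+\omega_2 .$$
The first twelve are the *address features*. We write $\psi^*$ for a feature $\psi$ evaluated at $\omega^*$, and $\langle\mu,\psi\rangle=\sum_j\mu(j)\psi(j)$.

A *checker* $k$ has a reference measure $\mu_k^*$ on the registers and a set $\Phi_k$ of features. The table lists them, with one checker for each admissible $i$.

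| $\mu_k^*$ | Address features in $\Phi_k$ | Other features in $\Phi_k$ | Their integrals |
|---|---|---|---|
| $\delta_{\mathrm{nil}_i}$ | all $\mathrm{id}^t$ | $\omega_1+\omega_2$ | $0$ |
| $\delta_{\mathrm{val}_i}$ | all $\mathrm{id}^t$ | $\omega_1$ | $1$ |
| $2\delta_{\mathrm{val}_0}$ | all $\mathrm{id}^t$ | $\omega_2$ | $1$ |
| $\delta_{\mathrm{aux}_i}+\delta_{\mathrm{val}_{i+1}}$ | all $\mathrm{id}^t$ | $\omega_2$ | $1$ |
| $\delta_{\mathrm{val}_i}+\delta_{\mathrm{aux}_i}+\delta_{\mathrm{val}_{i+1}}$ | all $\mathrm{id}^t$ | $\omega_1+\omega_2$ | $4$ |
| $\delta_{\mathrm{aux}_i}+(1-\epsilon_i)\delta_{\mathrm{nil}_i}+\epsilon_i\delta_{\mathrm{val}_i}$ | all $\mathrm{loc}^t$ | $\omega_1,\ \omega_2$ | $1,\ 1$ |

Each $\mu_k^*$ takes values in $[0,2]$ and has integer mass at most $3$. For $\psi\in\Phi_k$, the integral $\langle\mu_k^*,\psi^*\rangle$ is an integer.

**Lemma A.2.** *Let $\omega(j)\in[0,1]^2$ satisfy $\sum_j\omega(j)=\sum_j\omega^*(j)$. Suppose that for each checker $k$, a measure $\mu_k\ge0$ has the same mass as $\mu_k^*$ and satisfies $\langle\mu_k,\psi\rangle=\langle\mu_k^*,\psi^*\rangle$ for all $\psi\in\Phi_k$. Then $\omega=\omega^*$ and $\mu_k=\mu_k^*$ for all $k$.*

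*Proof.* A measure on $\mathbb R$ with at most three atoms $t_a$ is determined, among nonnegative measures, by its moments of orders $0,\dots,6$. Indeed, integrating $\prod_a(t-t_a)^2$ confines the support, and Lagrange interpolation gives the masses.

Hence $\mu_k=\mu_k^*$ in the first five rows. With $t_i=\omega_2(\mathrm{val}_i)$, those rows give
$$\omega(\mathrm{nil}_i)=(0,0),\quad\omega(\mathrm{val}_i)=(1,t_i),\quad t_0=\tfrac12,\quad\omega(\mathrm{aux}_i)=(1-t_i,\ 1-t_{i+1}).$$
In the last row, the moments give $\mu_k=\delta_{\mathrm{aux}_i}+(1-v)\delta_{\mathrm{nil}_i}+v\,\delta_{\mathrm{val}_i}$ for some $v$. Its two other equations are $1-t_i+v=1$ and $1-t_{i+1}+vt_i=1$. Thus $v=t_i$ and $t_{i+1}=t_i^2$, so $t_i=\epsilon_i$. The sum of all values determines the last register. ∎

### A.8 Proof of Theorem 3.3

Put $\epsilon=\epsilon_r$, $M=1/\epsilon=\exp_3(b)$ and $D=(3r+2)^6+1$. Every feature is smaller than $D$ in absolute value.

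A *test* is the zero function, a feature, or the negative of a feature. For a checker $k$ and a test $\psi$, define
$$\beta_{k\psi}=\begin{cases}\langle\mu_k^*,\,D+\psi^*\rangle&\text{if }\psi=0\text{ or }\psi\in\pm\Phi_k,\\ 6D&\text{otherwise.}\end{cases}$$
This is an integer in $[0,6D]$, and $\langle\mu_k^*,D+\psi^*\rangle\le\beta_{k\psi}$ in both cases. Let $t_0$ be the least integer with $2^{t_0}>6D$.

**Coordinates.** The *switches* are four *gates* $I,G_q,G_C,G_K$, together with an *offset* $(\psi,t)$ for each test $\psi$ and each $0\le t<t_0$. Each register has a string of $O(b)$ bits. It consists of the binary digits of the register's address features and a flag $F$, which equals $1$ only for $\mathrm{val}_r$.

The set $\mathcal I$ has one coordinate for each switch, one for each bit position, and six more, called $E,\xi_1,\xi_2,J,J',o$. The default value is $0$ for bit positions and for $\xi_1,\xi_2$, and $-1$ otherwise. Brackets list the coordinates of a point that differ from the default.

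**The reference network.** Write
$$f_\theta(x)=\sum_k\alpha_k(z_k)_+,\qquad z_k=\sum_jV_{kj}(w_j^\top x)_+ .$$
The first layer of $\theta^*$ contains:

- for each switch $c$, one neuron with row $e_c$;
- for each register $j$, one neuron whose row has $1$ at $E$, the bits of $j$ at the bit positions, $\omega^*(j)$ at $(\xi_1,\xi_2)$, and $0$ elsewhere;
- two groups $J$ and $J'$ of $M'$ neurons each, with rows $e_J$ and $e_{J'}$.

The second layer contains a neuron $q$ with output weight $-1$, a set $C$ with one neuron per checker, and a group $K$ of $M$ neurons. Neurons in $C\cup K$ have output weight $+1$. The weights $V^*$ are as follows.

| From | To $q$ | To $k\in C$ | To $K$ |
|---|---|---|---|
| $I$ | $-1$ | $-1$ | $-1$ |
| $G_q$ | $+1$ | $-1$ | $-1$ |
| $G_C$ | $-1$ | $+1$ | $-1$ |
| $G_K$ | $-1$ | $-1$ | $+1$ |
| offset $(\psi,t)$ | $+1$ | $-1$ if binary digit $t$ of $\beta_{k\psi}$ is $1$, else $+1$ | $-1$ |
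| register $j$ | $+1$ | $\mu_k^*(j)-1$ | $+1$ if $j=\mathrm{val}_r$, else $-1$ |
| $J$ | $+1$ | $0$ | $0$ |
| $J'$ | $-1$ | $0$ | $0$ |

Let $n_1$ be the number of switches and registers. Set $m=M+|C|+1$ and $M'=(m-n_1)/2$, duplicating one checker if needed for parity. Both hidden layers have width $m$, and
$$|M-2M'|\le2^{O(b)}.\tag{2}$$

Put $R=20n_1D$. A gate set to $R$ then outweighs the offsets and registers at all points used below. We list the samples in six steps. At each step we record what they imply for an arbitrary $\theta\in U\cap\mathcal O_3(m)$.

**Step 1: switches and registers.** At the points of this step, $q$ is the only active second-layer neuron.

Probe $[G_q=R]$ along $e_{G_q}$ and $\mathbf 1$. The first direction and (S1) give $\alpha_q=-1$, $V_{q,G_q}=1$, and an entry $1$ at coordinate $G_q$ of the row $w_{G_q}$. The second direction and (S2) give $w_{G_q}=e_{G_q}$. For each other switch $c$, probe $[G_q=R,\ c=1]$ along $e_c$ and $\mathbf 1$. In the same way, $V_{qc}=V_{qc}^*$ and $w_c=e_c$.

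For each bit position $\zeta$, probe $[G_q=R,\ \zeta=2]$ along $e_\zeta$. The active registers are exactly those whose bit $\zeta$ is $1$. By (S1), each of them has $w_{j,\zeta}=1$.

Probe $[G_q=R,\ E=1]$ along every coordinate vector. All registers are active, so $\sum_jV_{qj}w_j=\sum_jw_j^*$, with sums over registers. Coordinate $E$ gives $V_{qj}=w_{j,E}=1$, and hence $w_j\in[0,1]^{\mathcal I}$. Outside $(\xi_1,\xi_2)$ we now have $w_j\ge w_j^*$, so equality holds there. The remaining entries $\omega(j)\in[0,1]^2$ satisfy $\sum_j\omega(j)=\sum_j\omega^*(j)$.

**Step 2: edges from switches to checkers.** Take the point with $G_C=R$ and all other switches equal to $1$. Probe it along $e_c$ for every switch $c$. The active second-layer neurons are exactly $C$, so
$$\sum_{k\in C}\alpha_kV_{kc}=\sum_{k\in C}V_{kc}^*.\tag{3}$$
For gates $c$, (S1) gives $\alpha_k=1$ and $V_{kc}=V_{kc}^*$.

For each offset $c$, add the point $[G_C=I=R,\ c=1]$. Here $q$ and $K$ are inactive, and $z_k=V_{kc}$ for $k\in C$. The label and (S1) force $V_{kc}=1$ whenever $V_{kc}^*=1$. By (3), the other $V_{kc}$ equal $-1$.

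**Step 3: the computation.** For each test $\psi$, add the following point. Set $E=D$. Choose the bit coordinates (signed powers of two) or $(\xi_1,\xi_2)$ so that register $j$ has pre-activation $D+\psi(j)>0$. Set each offset $(\psi,t)$ to $2^{t-1}$, and set
$$I=R,\qquad G_C=R+\sum_j\big(D+\psi^*(j)\big)-\frac{2^{t_0}-1}{2}.$$
The neurons $q$ and $K$ are inactive.

Put $\mu_k(j)=V_{kj}+1\ge0$. The offsets contribute $(2^{t_0}-1)/2-\beta_{k\psi}$ to $z_k$. By Step 1, $\sum_j\psi(j)=\sum_j\psi^*(j)$. Therefore
$$z_k=\langle\mu_k,\,D+\psi\rangle-\beta_{k\psi}\qquad(k\in C).$$
For $\theta^*$ these numbers are nonpositive, so the label is zero. Hence $z_k\le0$ under $\theta$ as well, for every checker.

For $\psi=0$, also add the point with $G_C$ increased by one. Its label is $|C|$, so $\sum_{k\in C}(z_k+1)_+=|C|$. Thus $z_k=0$ for the zero test, which says that $\mu_k$ has the same mass as $\mu_k^*$. For $\psi\in\Phi_k$, the inequalities for $\psi$ and $-\psi$ now give $\langle\mu_k,\psi\rangle=\langle\mu_k^*,\psi^*\rangle$. By Lemma A.2, $\omega=\omega^*$ and $\mu_k=\mu_k^*$.

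**Step 4: the group $K$.** Let
$$x^\circ=[G_K=R,\ I=R+1,\ F=2,\ \xi_2=\tfrac12].$$
The only active register is $\mathrm{val}_r$, with activation $1+\epsilon/2$. The active second-layer neurons are exactly $K$, with reference pre-activation $\epsilon/2$.

Probe $x^\circ$ along $e_{\xi_2}$, $\ e_F+e_I$ and $e_{G_K}+e_I$. The first direction gives
$$\epsilon\sum_{k\in K}\alpha_kV_{k,\mathrm{val}_r}=1 .$$
Since $|K|=1/\epsilon$, (S1) gives $\alpha_k=V_{k,\mathrm{val}_r}=1$. The other two directions give, in turn, $V_{kI}=-1$ and $V_{k,G_K}=1$.

Add one more point, with $E=\xi_2=1$, $I=R$, and all switches other than $I,G_K$ equal to $1$. The register activations have an integer sum, and $\mathrm{val}_r$ has activation $1+\epsilon$. So we can choose an integer $G_K\ge R$ for which the reference pre-activation of $K$ is $2\epsilon$. Again only $K$ is active in the second layer, and the label is $2$. All switches and registers are active, and each of their undetermined edges into $K$ is at least its reference value $-1$. The label forces equality.

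All weights not incident to $J\cup J'$ now agree with $\theta^*$.

**Step 5: the groups $J,J'$ cannot influence $C\cup K$.** For each second-layer neuron $k$, put
$$\tau_k=\sum_{j\in J}V_{kj}w_j,\qquad\tau_k'=\sum_{j\in J'}V_{kj}w_j .$$
We perform this step twice, adding the setting $[J'=1]$ or the setting $[J=1,\ J'=2]$ to every point. The two groups then contribute $\sigma_k^\top x$ to $z_k$, where $\sigma_k=\tau_k'$ or $\sigma_k=\tau_k+\tau_k'$ respectively. In $\theta^*$ they contribute $-M'$ to $z_q$, and $q$ is inactive throughout.

(a) Probe $[G_C=R]$ along every coordinate vector. This gives $\sum_{k\in C}\sigma_k=0$.

(b) At $x^\circ$, the reference pre-activation of $K$ has gradient $g+\epsilon e_{\xi_2}$, where $g\in\{0,\pm1\}^{\mathcal I}$, $g_I=-1$ and $g_{G_q}=0$. Probe $x^\circ$ along $e_i+g_ie_I$ for all $i\ne I$. These directions are orthogonal to $g$. Next change $x^\circ$ by setting $I=R$ and $G_q=1$, which preserves the pre-activation of $K$, and probe along $e_{G_q}-e_I$. Together the directions span $\mathbb R^{\mathcal I}$. Only $K$ is active in the second layer, so $\sum_{k\in K}\sigma_k=0$.

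(c) Probe the point at which all coordinates other than $J,J'$ have default values, along every coordinate vector. All switches and registers are inactive, and the labels are zero. So $\sigma_k^\top x\le0$ for every $k\in C\cup K$ at each of these inputs. By (a) and (b) these numbers sum to zero, so each vanishes. The inputs span $\mathbb R^{\mathcal I}$, and therefore $\sigma_k=0$.

The two settings together give $\tau_k=\tau_k'=0$ for all $k\in C\cup K$.

**Step 6: the groups $J,J'$ are saturated.** We also perform this step twice, with the setting $[J=2]$ or $[J=3,\ J'=1]$. The groups contribute $\sigma_q^\top x$ to $z_q$, where $\sigma_q=\tau_q$ or $\sigma_q=\tau_q+\tau_q'$. The reference value of $\sigma_q$ is $M'h$, where $h=e_J$ or $h=e_J-e_{J'}$.

Probe $[G_K=1]$ along $2e_i+h_ie_{G_K}$ for all $i\ne G_K$. Probe $[G_K=2,\ I=1]$ along $e_{G_K}+e_I$. At both points the active second-layer neurons are $q$ and $K$, and every contribution except $\sigma_q$ is known. The directions span $\mathbb R^{\mathcal I}$, so $\sigma_q=M'h$.

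Thus $\tau_q=M'e_J$ and $\tau_q'=-M'e_{J'}$. By (S1) and (S2), the rows of $J\cup J'$ and their edges into $q$ agree with $\theta^*$. Step 5 now says
$$\sum_{j\in J}V_{kj}=\sum_{j\in J'}V_{kj}=0\qquad(k\in C\cup K).\tag{4}$$

**The size of the dataset.** There are $O(b)$ coordinates and $O(b)$ samples. All points have half-integer entries bounded by $2^{O(b)}$, and all directions have integer entries bounded by $2$.

At a probed point, a reference pre-activation has modulus at least $1/2$ and derivative at most $2^{O(b)}$ along the probe, with three exceptions:

- For $K$ in Steps 4 and 5(b), the value is $\epsilon/2$ and the derivative is $0$ or $\epsilon$.
- For $q$ in Steps 5 and 6, the modulus is at least $M'$ and the derivative is $O(M')$.
- For $C\cup K$ in Step 5(c), the pre-activation is identically zero.

So an even $\Gamma=2^{O(b)}$ preserves all signs, and keeps coordinate $o$ negative.

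It remains to bound the labels. In Steps 1–3, 5(a) and 5(c), the group $K$ contributes nothing, and $q$ is active only when $J,J'$ are inactive. The values and probed derivatives of $f^*$ there are integers bounded by $2^{O(b)}$; in Step 1 this uses $\sum_j\omega^*(j)\in\mathbb Z^2$. In Steps 4 and 5(b) they lie in $\{0,\frac12,1,2\}$, because $M\epsilon=1$. In Step 6 the values are $M-2M'+1$ and $M-2M'+3$, and the derivatives are $(M-2M'+1)h_i$ and $2$. These are bounded by (2).

The dataset therefore has size $O(b)$, and Lemma A.1 gives $m_0\le2^{O(b)}$.

**The trapped component.** Let $\mathcal T$ be the set of networks that agree with $\theta^*$ except on the edges from $J\cup J'$ to $C\cup K$, where these edges lie in $[-1,1]$ and satisfy (4). It is compact and convex. All its points have the same pre-activations as $\theta^*$ on every input, so $\mathcal T\subseteq U\cap\mathcal O_3(m)$. Steps 1–6 prove the reverse inclusion. Hence $\mathcal T$ is closed and relatively open in $\mathcal O_3(m)$, and it is a connected component.

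Every point of $\mathcal T$ has output $M$ at $[G_K=1]$. A solution of width $m_0$, padded with idle neurons, has output at most $2^{O(b)}$ there. So it computes a different function. This proves the lower bound on $m_3^*(s)$, and the upper bound is Theorem 3.1. ∎

### A.9 Proof of Corollary 3.1

Choose a bounded open set $U'\supset\mathcal T$ whose closure lies in $U$. The squared loss has no zero on the compact set $\partial U'\cap\{\|\theta\|_{\max}\le1\}$. By compactness, there are $\eta>0$ and $\delta\in(0,1)$ such that the loss is at least $\eta$ on $\partial U'\cap\{\|\theta\|_{\max}\le1/\lambda\}$ whenever $\lambda>1-\delta$.

For $1-\delta<\lambda\le1$, both $\theta^*$ and the padded solution of width $m_0$ are feasible. The first lies in $U'$ and the second lies outside its closure. No feasible interpolator lies on $\partial U'$, which proves i).

For ii), decrease $\delta$ so that $\theta^*/\lambda$ lies in $U'$ and has loss below $\eta$ for all $1<\lambda<1+\delta$. A minimizer of the loss over $\overline{U'}\cap\{\|\theta\|_{\max}\le1/\lambda\}$ then lies in $U'$, so it is a local minimizer of the constrained problem. If its loss were zero it would lie in $\mathcal T$, which is impossible because points of $\mathcal T$ have weights of modulus one.

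Finally, take the solution of width $m_0$, repeat each second-layer neuron eight times, and halve every weight. This interpolates the data with weights at most $1/2\le1/\lambda$ and width at most $8m_0\le m$. So the global minimum is zero. ∎
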